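\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\bN}{\mathbf N}
\newcommand{\bs}{\mathbf s}
\newcommand{\su}{\mathsf u}
\newcommand{\sr}{\mathsf r}
\newcommand{\rb}{\bar{\mathsf r}}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\mathrm d}

\title{A short proof of the estimation rate of Bayesian PINN\\ for inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

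\begin{document}
\maketitle

\begin{abstract}
Bayesian physics-informed neural networks (PINNs) recover the solution $u_\star$ of a partial differential equation, and its unknown linear coefficients $\theta_\star$, from $n$ noisy values of $u_\star$. Sun, Mukherjee and Atchad\'e obtained posterior contraction rates for both by empirical process methods. We give a short proof from first principles. It rests on one inequality: up to a factor set by the prior mass, the residuals of a posterior draw behave like white noise. The error of the draw is then a difference of two noise vectors, and a union bound shows that it is small. The same inequality gives the Wasserstein Bernstein--von Mises theorem for $\theta_\star$, with its exponential remainder terms removed. The original proofs use some relations among the tuning parameters that the original statements omit. We make these explicit, and show that the statements are false as printed.
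\end{abstract}

\noindent\textbf{Key words.} physics-informed neural network, inverse problems, posterior contraction, change of measure, Bernstein--von Mises theorem

\section{Introduction}

We work in the setting of Sun, Mukherjee and Atchad\'e \cite{SMA}. Let $\nu$ be a probability measure on a bounded domain $\Omega\subset\R^m$. An unknown function $u_\star:\Omega\to\R$ and an unknown vector $\theta_\star\in\R^d$ satisfy
\begin{equation}\label{pde}
\cH_0u_\star+\theta_\star^\T\cH_1u_\star=f .
\end{equation}
Here $f\in L^2(\nu)$ is known, and $\cH=(\cH_0,\cH_1)$ is a known, possibly nonlinear, differential operator with values in $L^2(\nu;\R^{1+d})$. The data $\cD=\{(\bs_i,Y_i),\,1\le i\le n\}$ arise as follows.

\begin{assumption}\label{H1}
$Y_i=u_\star(\bs_i)+\sigma\xi_i$, where the $\bs_i\sim\nu$ and $\xi_i\sim\bN(0,1)$ are all independent, and $\sigma>0$ is known.
\end{assumption}

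Given networks $\{u_W,\,W\in\R^q\}$, a prior $\Pi_0$ on $W$ and a weight $\lambda>0$, the PINN posterior $\Pi(\dd\theta,\dd W|\cD)$ is proportional to
\begin{equation}\label{post}
\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-u_W(\bs_i))^2-\frac\lambda2|f-\cH_0u_W-\theta^\T\cH_1u_W|_2^2-\frac{\|\theta\|_2^2}2\Big)\Pi_0(\dd W)\,\dd\theta .
\end{equation}
The question is how fast it concentrates around $(\theta_\star,u_\star)$.

\subsection{Main contributions}
We reprove the main theorem of \cite{SMA}, the contraction rate for $u_\star$ (Theorem 2.6 there, Theorem~\ref{thm:u} here), and its companion for $\theta_\star$ (Theorem 3.1 there, Theorem~\ref{thm:theta} here).

The idea is the following. Draw $W$ from the posterior and let $\zeta_i=(Y_i-u_W(\bs_i))/\sigma$ be its residuals. Had the truth been drawn from the prior, $\zeta$ would be exactly standard Gaussian. By Cauchy--Schwarz, this remains true for a fixed truth at an affordable price (Lemma~\ref{lem:key}). Now
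\[
\big(u_W(\bs_i)-u_\star(\bs_i)\big)/\sigma=\xi_i-\zeta_i .
\]
Neither $\xi$ nor $\zeta$ has a large component along any direction of a fixed net, whereas a large error would have a large component along its nearest net point. So the error is small.

No result from \cite{SMA}, from empirical process theory or from the general theory of posterior contraction is used. Lemma~\ref{lem:key} also applies to unbounded functions of $W$, so it handles both the complement of the sieve and the moments needed for $\theta$.

Read literally, the two theorems of \cite{SMA} are false, because their proofs use relations that are missing from their statements. Remarks~\ref{rem:u} and~\ref{rem:theta} list these relations. Under them, our theorems imply the conclusions of \cite{SMA} in full, with the same sieve, the same radius up to the constant factor, and smaller error terms.

\subsection{Related work}
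The proof in \cite{SMA} bounds the normalizing constant on an event of high probability. It then controls the log-likelihood uniformly, by two bracketing computations and the maximal inequality \cite[Theorem 5.11]{vdG}, and sums over shells. We keep from it the integration over $\theta$, the sieve, the elementary estimates on $\Pi_0$, and the reduction of the Wasserstein bound to Gaussian conditional laws.

The standard alternative is the testing method of Ghosal, Ghosh and van der Vaart \cite{GGV,GV}. It combines a lower bound on the normalizing constant, a bound on the mass outside the sieve, and tests that are uniformly powerful over balls. It gives contraction in the Hellinger or empirical distance, which must then be converted to $L^2(\nu)$. Zhao and Lu \cite{ZL} take this route for Bayesian PINNs under a different observation model, and do the conversion by local Rademacher complexity. The arguments of Zhang \cite{Zhang} and of Walker, Lijoi and Pr\"unster \cite{WLP} avoid tests, and also concern losses of Hellinger type. For a tempered likelihood prior mass alone suffices \cite{BPY}, but \eqref{post} is not tempered. Atchad\'e and Mukherjee \cite{AM} reach the $\sqrt n$ rate for $\theta_\star$ with a different, debiased, procedure.

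Our ingredients have precedents. Transferring statements from the Bayesian joint law to a fixed truth is the theme of Kleijn's remote contiguity \cite{Kleijn}. Johnson \cite{Johnson} uses, for model checking, the fact that a pivotal quantity keeps its law when evaluated at a posterior draw. The half-spaces in Lemma~\ref{lem:dev} are those of the classical Gaussian likelihood ratio test (see \cite{Birge}). The simplification comes from combining the first two ideas in one inequality. After it the posterior ratio never appears again, and every deviation bound concerns a single fixed function.

\subsection{Outline of the paper}
The rest of this section fixes the model and the notation. Sections~\ref{sec:u} and~\ref{sec:theta} state the results for $u_\star$ and $\theta_\star$. Section~\ref{sec:ex} gives counterexamples to the printed statement, and is not needed for the proofs, which are in Appendix~\ref{app}.

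\subsection{The function class $\cF=\{u_W\}$}
In \cite{SMA}, $u_W$ is a feedforward network with smooth $1$-Lipschitz activations, which may differ between layers. The vector $W\in\R^q$, $q\ge2$, lists its weights and biases. Our proofs use only the assumptions stated in Section~\ref{sec:u}.

\subsection{The prior distribution $\Pi_0$}
Fix $\su\ge1$ and let $p=(1+q^{\su+1})^{-1}$. Under $\Pi_0$ the coordinates of $W$ are independent with law $(1-p)\delta_0+p\,\bN(0,1)$. Note that $qp\le q^{-\su}\le1/2$.

\subsection{Notation}
For functions, $|\cdot|_2$ and $|\cdot|_\infty$ are the $L^2(\nu)$ and supremum norms. For vectors, $\|\cdot\|_\alpha$ is the $\ell^\alpha$ norm and $\|\cdot\|_0$ counts nonzero entries. The operator and Frobenius norms are $\|\cdot\|_{\mathsf{op}}$ and $\|\cdot\|_{\mathsf F}$, and $\gamma_n=\bN(0,I_n)$. The equation \eqref{pde}, the numbers $\sigma,\su,\kappa$ and the positive constants $C_2,\dots,C_6$ (numbered as in \cite{SMA}) are fixed. The network and $\lambda$ may depend on $n$. The letter $c$ stands for constants that do not depend on $n$.

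\section{Estimation rate of $u_\star$}\label{sec:u}

Define
\[
\Sigma_W=\int(\cH_1u_W)(\cH_1u_W)^\T\dd\nu+\frac{I_d}\lambda,\qquad
\Phi_W=\int(f-\cH_0u_W)\,\cH_1u_W\,\dd\nu,
\]
and let $\Sigma_\star,\Phi_\star$ be the same expressions at $u_\star$. Put
\begin{equation}\label{J}
\cJ(u)=\min_{\theta\in\R^d}\Big[|f-\cH_0u-\theta^\T\cH_1u|_2^2+\frac{\|\theta\|_2^2}\lambda\Big].
\end{equation}
For $u=u_W$ the bracket equals $\cJ(u_W)+(\theta-\hat\theta_W)^\T\Sigma_W(\theta-\hat\theta_W)$, where $\hat\theta_W=\Sigma_W^{-1}\Phi_W$. So under \eqref{post} the law of $\theta$ given $W$ is $\bN(\hat\theta_W,(\lambda\Sigma_W)^{-1})$, and the law of $W$ is the ordinary regression posterior for the unnormalized prior
\begin{equation}\label{mu}
\mu(\dd W)=\det(\lambda\Sigma_W)^{-1/2}\,e^{-\lambda\cJ(u_W)/2}\,\Pi_0(\dd W).
\end{equation}
Since $\lambda\Sigma_W\succeq I_d$, both factors in front of $\Pi_0$ are at most $1$.

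\begin{assumption}\label{H2}
On each Euclidean ball of center $W_0$ and radius $r$, the map $W\mapsto u_W$ is Lipschitz for $|\cdot|_\infty$, with a constant $L_{W_0,r}\ge1$. The map $W\mapsto\cH u_W$ is continuous for $|\cdot|_2$.
\end{assumption}

\begin{assumption}\label{H3}
There are an integer $s_0\ge2$, a number $\epsilon_0>0$ tending to $0$ as $n\to\infty$, and $W_0\in\R^q$ with $\|W_0\|_0\le s_0$ and $|u_{W_0}-u_\star|_\infty\le\epsilon_0$. With $K=n\epsilon_0^2/\sigma^2$ and $L=L_{W_0,1}$,
\begin{gather}
K\le\su s_0\log q\le2K,\label{balance}\\
(\|W_0\|_\infty+1)^2+\log(Ls_0^{1/2}/\epsilon_0)\le C_3\su\log q,\label{size}
\end{gather}
and $\Sigma_\star\succeq C_2I_d$.
\end{assumption}

It follows that $\su\log q\le K$ and $\epsilon_0\ge e^{-C_3K}$. In particular $K\to\infty$.

\begin{assumption}\label{H4}
For some $\kappa\in(0,1]$ and all $W$, $\;|\cH u_W-\cH u_\star|_2\le C_4|u_W-u_\star|_2^\kappa$.
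\end{assumption}

\begin{remark}
In \cite{SMA}, H2-(2) also bounds the derivatives of $u_{W_1}-u_{W_2}$ by $c|u_{W_1}-u_{W_2}|_\infty^\kappa$. We retain only the resulting continuity of $\cH u_W$, for measurability. At order zero that bound forces $\kappa\le1$, unless $\cF$ consists of one function.
\end{remark}

The weight $\lambda$ and the dimension $d$ are required to satisfy
\begin{equation}\label{lambda}
(1+\|\theta_\star\|_2^2)\,\lambda\,\epsilon_0^{2\kappa}\le C_5K,\qquad d\log(n\|\Sigma_\star\|_{\mathsf{op}})\le C_6K .
\end{equation}
Set $A=5+C_3+C_4^2C_5+C_6$ and $M=12\sqrt{A+1}$, and fix an integer $C\ge24A$. With $s=Cs_0$ and $\tau_s=\sqrt{(2+\su)(1+s)\log q}$, the sieve is
\[
\cF_s=\{u_W:\ \|W\|_0\le s,\ \|W\|_\infty\le\tau_s,\ \lambda\cJ(u_W)\le CK\}.
\]
Its complement is negligible, even with an unbounded weight. This is proved in Section~\ref{app:sieve}.

\begin{theorem}\label{thm:sieve}
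Under H\ref{H1}--H\ref{H4} and \eqref{lambda}, for all large $n$,
\[
\E\int_{\{u_W\notin\cF_s\}}\big(1+\lambda\cJ(u_W)\big)\,\Pi(\dd W|\cD)\le\epsilon_0^2\,e^{-K}.
\]
\end{theorem}

The last assumption measures the size of the sieve by its covering numbers $\cN$.

\begin{assumption}\label{H5}
There are $b\ge3$, $V_1\ge0$ and $V_2\ge6b$ such that $|u-u_\star|_\infty\le b$ for $u\in\cF_s$, and $\log\cN(\varepsilon,\cF_s,|\cdot|_\infty)\le V_1\log(V_2/\varepsilon)$ for $0<\varepsilon\le\tau_s$.
\end{assumption}

\begin{theorem}\label{thm:u}
Assume H\ref{H1}--H\ref{H5} and \eqref{lambda}, and let
\[
V=V_1\log(V_2\sqrt n),\qquad \sr=2(b+\sigma)\sqrt{V/n},\qquad \rb=\max(\sr,\epsilon_0).
\]
Then for all large $n$,
\[
\E\big[\Pi(|u_W-u_\star|_2>M\rb\,|\,\cD)\big]\le e^{-n\epsilon_0^2/\sigma^2}+3e^{-3V}.
\]
\end{theorem}

\begin{remark}\label{rem:u}
Theorem 2.6 of \cite{SMA} asserts the bound $c(e^{-K/2}+e^{-V/C})$ at radius $M\sr$. Its proof uses three relations that its hypotheses do not supply.
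\begin{enumerate}
\item[(a)] $\epsilon_0\lesssim\sr$. The last step of Section A.4 there drops a factor $e^{CK}$ that multiplies $e^{-n\sr^2/(4\sigma^2)}$. We do not assume (a). When it holds, $\rb\asymp\sr$.
\item[(b)] The upper bound in \eqref{balance}. In \cite{SMA}, $\epsilon_0=\epsilon(s_0)$ for a nonincreasing bound $\epsilon(\cdot)$ on the approximation error, and $s_0\ge2$ is the least integer for which the lower bound holds. The proof of Lemma A.1 there uses $\su(s_0-1)\log q\le K$. This implies our upper bound, but does not follow from minimality.
\item[(c)] The factor $1+\|\theta_\star\|_2^2$ in \eqref{lambda}. Condition (2.11) there reads $\|\theta_\star\|_2^2\lambda\le C_5n\epsilon_0^{2(1-\kappa)}$, and the proof of Lemma A.1 applies it in our form. The two agree up to the value of $C_5$, unless $\theta_\star=0$.
\end{enumerate}
Section~\ref{sec:ex} shows that the asserted bound fails if any one of the three is dropped.
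\end{remark}

\subsection{Minimax nonparametric rate}\label{sec:rate}
Relation (a) is automatic for the entropy bound used in \cite{SMA}. The weights defining $\cF_s$ lie in at most $q^s$ cubes of dimension at most $s$. Let $L'=L_{0,\sqrt s\tau_s}$. A grid of mesh $\varepsilon/(L'\sqrt s)$ in each cube gives H\ref{H5} with $V_1=s$ and $V_2=\max(6b,3qL'\sqrt s\,\tau_s)$. Then $V\ge s\log q\ge CK/\su$, so $\rb=\sr$ once $C\ge\su$. If $s_0\lesssim n^{m/(m+2\beta)}$, and $b$ and $\log V_2$ are at most powers of $\log n$, then $\sr\lesssim n^{-\beta/(m+2\beta)}$ up to logarithms. This is the rate stated in \cite{SMA} for $\beta$-smooth solutions.

\section{A Bernstein--von Mises theorem for the $\theta$-marginal}\label{sec:theta}

Let $\Pi^{(\theta)}$ be the posterior law of $\theta$, let $\mathsf W_2$ be the $2$-Wasserstein distance, and put
\[
\Pi_\star^{(\theta)}=\bN\big(\theta_\star,(\lambda\Sigma_\star)^{-1}\big),\qquad
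\theta_\lambda=\Sigma_\star^{-1}\Phi_\star=\theta_\star-(\lambda\Sigma_\star)^{-1}\theta_\star .
\]
The last equality follows from \eqref{pde}. The next result is proved in Section~\ref{app:theta}.

\begin{theorem}\label{thm:theta}
In the setting of Theorem~\ref{thm:u}, suppose that $\sr\to0$. Then for all large $n$,
\begin{equation}\label{bvm}
\E\Big[\mathsf W_2^2\Big(\Pi^{(\theta)},\bN\big(\theta_\lambda,(\lambda\Sigma_\star)^{-1}\big)\Big)\Big]\le c\,\rb^{2\kappa}.
\end{equation}
Consequently
\begin{equation}\label{bvm2}
\E\Big\|\int\vartheta\,\Pi^{(\theta)}(\dd\vartheta)-\theta_\star\Big\|_2^2\le\E\big[\mathsf W_2^2(\Pi^{(\theta)},\Pi_\star^{(\theta)})\big]\le c\,(\rb^{2\kappa}+\lambda^{-2}).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:theta}
Theorem 3.1 of \cite{SMA} has $c(\sr^{2\kappa}+\lambda e^{-K/2}+\lambda e^{-V/C})$ on the right of \eqref{bvm2}. Besides (a)--(c), its proof uses $\sr\to0$ and $1/\lambda\lesssim\sr^{2\kappa}$ (Case 1 of Section A.5 there). Under these relations \eqref{bvm2} gives $c\,\sr^{2\kappa}$ with no remainder, and $1/\lambda\lesssim\sr^\kappa$ is already enough. In the setting of Section~\ref{sec:rate}, with $\kappa=1-\tau/\beta$ for an operator of order $\tau$, this is $n^{-2(\beta-\tau)/(m+2\beta)}$ up to logarithms. Some growth of $\lambda$ is needed: if $\lambda$ is constant and $\theta_\star\ne0$, then by \eqref{bvm} the distance to $\Pi_\star^{(\theta)}$ tends to $\|\theta_\lambda-\theta_\star\|_2>0$.
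\end{remark}

\section{Illustration: relations (a)--(c) cannot be dropped}\label{sec:ex}

Take $\sigma=\su=1$, $\nu$ uniform on $(0,1)$, and the equation $u'+\theta u=0$, $u(0)=1$, with $\theta_\star=0$ and $u_\star\equiv1$. Use one hidden layer with activation $0$, whose width sets $q$, and the output activation $\mathsf a=(2/\pi)\arctan$. Then $u_W\equiv\mathsf a(w)$, where $w$ is the output bias. Moreover $\cJ(u_W)=0$, $\Sigma_W=\mathsf a(w)^2+1/\lambda$, and
\begin{equation}\label{arctan}
1/(2w)\le1-\mathsf a(w)\le1/w\qquad(w\ge1).
\end{equation}
Let $\epsilon(\cdot)\equiv n^{-1/4}$, and let $w=n^{1/4}$ be the only nonzero entry of $W_0$. If $\log q\ge\sqrt n/2$ and $\lambda\ge1$, all the printed hypotheses of \cite[Theorem 2.6]{SMA} hold, with $s_0=2$, $K=\sqrt n$, $L=\kappa=C_4=1$, $b=3$, $V_2=18+\tau_s$ and any $V_1\ge1$. In each case below the asserted bound tends to $0$, while $\E[\Pi(|u_W-u_\star|_2>M\sr|\cD)]\to1$ for every choice of the constants $C$ and $M$.

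\emph{Only (a) fails.} Take $\sqrt n/2\le\log q\le\sqrt n$, $\lambda=n$ and $V_1=1$, so that $\sr\asymp\sqrt{(\log n)/n}$. By Theorem~\ref{thm:sieve} the posterior concentrates on $|w|\le cn^{1/4}$. There the error is at least $n^{-1/4}/(2c)$, by \eqref{arctan}.

\emph{Only (b), or only (c), fails.} Take $V_1=\sqrt n$. With probability tending to one $\sum_iY_i^2\le4n$, and then the posterior odds of $w\ne0$ against $w=0$ are at most
\[
q^{-2}e^{2n}\int\big(1+\lambda\mathsf a(w)^2\big)^{-1/2}\gamma_1(\dd w).
\]
For (b), take $\lambda=n$ and $\log q\asymp n^2$. For (c), take $q$ as in the first case and let $\lambda$ grow fast enough. In both cases the odds tend to $0$, so the posterior concentrates on $u_W\equiv0$, although $\epsilon_0\le\sr\to0$.

\appendix
\section{Proof of Theorem~\ref{thm:u}}\label{app}

Throughout, $n$ is large. Write $\bs=(\bs_1,\dots,\bs_n)$ and
\[
h(u)=\Big(\frac{u(\bs_i)-u_\star(\bs_i)}\sigma\Big)_{i\le n},\qquad
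\ell_W=e^{\,h(u_W)^\T\xi-\|h(u_W)\|_2^2/2},\qquad Z=\int\ell_W\,\mu(\dd W).
\]
By \eqref{mu}, $\Pi(\dd W|\cD)=\ell_W\,\mu(\dd W)/Z$. We extend $\PP$ and $\E$ to include a draw $W$ from this law, with residual vector $\zeta=\xi-h(u_W)$. Section~\ref{app:key} proves the key inequality, Sections~\ref{app:sieve} and~\ref{app:dev} each apply it once, and Section~\ref{app:end} concludes.

\subsection{The normalizing constant and the residuals}\label{app:key}
Let $B=\{W:|u_W-u_\star|_\infty\le2\epsilon_0\}$. Taking $\theta=\theta_\star$ in \eqref{J}, and using \eqref{pde}, H\ref{H4} and \eqref{lambda}, we get
\begin{equation}\label{JB}
\lambda\cJ(u_W)\le\lambda(1+\|\theta_\star\|_2^2)\,C_4^2(2\epsilon_0)^{2\kappa}+\|\theta_\star\|_2^2\le(4C_4^2C_5+1)K\qquad(W\in B).
\end{equation}

\begin{lemma}\label{lem:mass}
$\mu(B)\ge e^{-(2A-4)K}$.
\end{lemma}

\begin{proof}
Let $\eta=\epsilon_0/(Ls_0^{1/2})\le1$. By H\ref{H2}, $B$ contains every $W$ that has the support of $W_0$ and satisfies $\|W-W_0\|_\infty\le\eta$. This support has prior probability $q^{-(\su+1)\|W_0\|_0}(1-p)^q\ge q^{-2\su s_0}/2$. Given the support, each active coordinate is within $\eta$ of its target with probability at least $\eta e^{-(\|W_0\|_\infty+1)^2}\ge q^{-C_3\su}$, by \eqref{size}. So \eqref{balance} gives $\Pi_0(B)\ge e^{-(4+2C_3)K}/2$.

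By \eqref{lambda}, $\lambda\le cn$. On $B$ the eigenvalues of $\lambda\Sigma_W$ are therefore at most $1+\lambda|\cH_1u_W|_2^2\le cn\le(C_2n)^2$, so that $\det(\lambda\Sigma_W)^{1/2}\le(C_2n)^d\le e^{C_6K}$. Insert these bounds and \eqref{JB} in \eqref{mu}.
\end{proof}

\begin{lemma}\label{lem:key}
For every measurable $F\ge0$ on $\R^q\times\R^n$, possibly depending on $\bs$,
\[
\E[F(W,\zeta)\,|\,\bs]\le e^{AK}\Big(\iint F(W,z)^2\,\gamma_n(\dd z)\,\mu(\dd W)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $\bs$. By Cauchy--Schwarz, $(\E F)^2\le\E[Z^{-1}]\,\E[ZF^2]$. For a fixed $W\in B$ we have $\E[\ell_W^{-1}]=e^{\|h(u_W)\|_2^2}\le e^{4K}$. Restrict the integral $Z$ to $B$. Jensen's inequality and Lemma~\ref{lem:mass} give
\[
\E[Z^{-1}]\le\frac1{\mu(B)^2}\int_B\E[\ell_W^{-1}]\,\mu(\dd W)\le e^{2AK}.
\]
In the second factor, $Z$ cancels the denominator of the posterior. Since $\ell_W\,\gamma_n(\dd\xi)$ is the law $\bN(h(u_W),I_n)$,
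\[
\E[ZF^2]=\iint F\big(W,\xi-h(u_W)\big)^2\,\ell_W\,\gamma_n(\dd\xi)\,\mu(\dd W)=\iint F(W,z)^2\,\gamma_n(\dd z)\,\mu(\dd W).\qedhere
\]
\end{proof}

\subsection{Weights outside the sieve: proof of Theorem~\ref{thm:sieve}}\label{app:sieve}
Since $\tau_s^2\ge\su s\log q\ge CK$, union bounds give
\[
\Pi_0(\|W\|_0>s)\le(qp)^{s}\le e^{-CK},\qquad
\Pi_0(\|W\|_\infty>\tau_s)\le2qp\,e^{-\tau_s^2/2}\le e^{-CK/2}.
\]
If $u_W\notin\cF_s$, then one of these two events occurs or $\lambda\cJ(u_W)>CK$. Let $F=(1+\lambda\cJ(u_W))\mathbf 1\{u_W\notin\cF_s\}$. From \eqref{mu} and the inequality $(1+x)^2\le12e^{x/4}$ for $x\ge0$,
\[
\int F^2\,\dd\mu\le12\int_{\{u_W\notin\cF_s\}}e^{-\lambda\cJ(u_W)/4}\,\Pi_0(\dd W)\le36e^{-CK/4}.
\]
By Lemma~\ref{lem:key}, $\E F\le6e^{AK-CK/8}\le6e^{-2AK}$. This is at most $\epsilon_0^2e^{-K}$, because $\epsilon_0\ge e^{-C_3K}$. \qed

\subsection{Deviation bounds for one function}\label{app:dev}
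Let $\cG=\{u\in\cF_s:|u-u_\star|_2>M\rb\}$ and $t=\sqrt n\,M\rb/(6\sigma)$. By the choice of $M$,
\begin{equation}\label{t}
t^2/4=(A+1)\,n\rb^2/\sigma^2\ge AK+4V .
\end{equation}
For $g\in\cG$ put $e_g=h(g)/\|h(g)\|_2$, or a fixed unit vector if $h(g)=0$. This vector depends on the data only through $\bs$.

\begin{lemma}\label{lem:dev}
For a fixed $g\in\cG$, each of the events
\[
\{e_g^\T\xi\ge t\},\qquad\{e_g^\T\zeta\le-t\},\qquad\{\|h(g)\|_2<3t\}
\]
has probability at most $e^{-4V}$.
\end{lemma}

\begin{proof}
The first event has probability at most $e^{-t^2/2}$. Lemma~\ref{lem:key} with $F=\mathbf 1\{e_g^\T z\le-t\}$ bounds the probability of the second by $e^{AK-t^2/4}$, since $\mu(\R^q)\le1$. Both bounds are at most $e^{-4V}$ by \eqref{t}.

The third event is $\{\sum_iX_i<a\}$, where $X_i=(g-u_\star)^2(\bs_i)/b^2\in[0,1]$ and $a=nM^2\rb^2/(4b^2)\ge4V$. As $g\in\cG$, we have $n\E X_1\ge4a$. Markov's inequality and $e^{-x}\le1-x/2$ on $[0,1]$ bound its probability by $e^a(1-\E X_1/2)^n\le e^{-a}$.
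\end{proof}

\subsection{Finishing the proof}\label{app:end}
By H\ref{H5}, at most $e^V$ balls of radius $n^{-1/2}$ cover $\cF_s$. Choose a point $g\in\cG$ in each ball that meets $\cG$. With probability at least $1-3e^{-3V}$, none of the events of Lemma~\ref{lem:dev} occurs for any chosen $g$. In that case $u_W\notin\cG$. Otherwise some chosen $g$ would satisfy $\|h(u_W)-h(g)\|_2\le2/\sigma\le t$, and then
\[
2t>e_g^\T(\xi-\zeta)=e_g^\T h(u_W)\ge\|h(g)\|_2-t\ge2t .
\]
Hence
\begin{equation}\label{G}
\PP(u_W\in\cG)\le3e^{-3V}.
\end{equation}
Adding the bound $\PP(u_W\notin\cF_s)\le e^{-K}$ from Theorem~\ref{thm:sieve} proves Theorem~\ref{thm:u}. \qed

\subsection{Proof of Theorem~\ref{thm:theta}}\label{app:theta}
Let $G\sim\gamma_d$ be independent of $(\cD,W)$. Given $\cD$, the vectors $\hat\theta_W+(\lambda\Sigma_W)^{-1/2}G$ and $\theta_\lambda+(\lambda\Sigma_\star)^{-1/2}G$ couple the two laws in \eqref{bvm}. So the left side of \eqref{bvm} is at most $\E\Delta$, where
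\[
\Delta=\|\Sigma_W^{-1}\Phi_W-\Sigma_\star^{-1}\Phi_\star\|_2^2+\|(\lambda\Sigma_W)^{-1/2}-(\lambda\Sigma_\star)^{-1/2}\|_{\mathsf F}^2 .
\]

\paragraph{Case 1: $|u_W-u_\star|_2\le M\rb$.}
By H\ref{H4} and Cauchy--Schwarz, $\|\Sigma_W-\Sigma_\star\|_{\mathsf F}+\|\Phi_W-\Phi_\star\|_2\le c\rb^\kappa\to0$. The eigenvalues of $\Sigma_W$ and $\Sigma_\star$ are thus at least $\max(C_2/2,1/\lambda)$. On this range $x^{-1}$ and $(\lambda x)^{-1/2}$ have Lipschitz constants at most $4/C_2^2$ and $1/C_2$. The same constants apply to symmetric matrices $S,T$ with spectra in this range, because
\[
\|\phi(S)-\phi(T)\|_{\mathsf F}^2=\sum_{i,j}\big(\phi(x_i)-\phi(y_j)\big)^2(v_i^\T w_j)^2
\]
for orthonormal eigenpairs $(x_i,v_i)$ of $S$ and $(y_j,w_j)$ of $T$. Hence $\Delta\le c\rb^{2\kappa}$.

\paragraph{Case 2: $|u_W-u_\star|_2>M\rb$.}
We always have $\lambda\Sigma_W,\lambda\Sigma_\star\succeq I_d$ and $\|\hat\theta_W\|_2^2\le\lambda\cJ(u_W)$, the latter because $\hat\theta_W$ attains \eqref{J}. Therefore $\Delta\le c(1+\lambda\cJ(u_W))$. By Theorem~\ref{thm:sieve}, the event $u_W\notin\cF_s$ contributes at most $c\epsilon_0^2$ to $\E\Delta$. By \eqref{G}, the event $u_W\in\cG$ contributes at most $cKe^{-3V}$. If $V_1\ge1$, this is at most $cK/n\le c\epsilon_0^2$.

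In fact $V_1\ge1$ whenever $\cG$ is nonempty. The set $\{\|W\|_0\le s,\ \|W\|_\infty\le\tau_s\}$ is star-shaped, and contains $W_0$ by \eqref{size}. If $\cG\ne\emptyset$, the continuous function $|u_W-u_\star|_\infty$ therefore takes every value in $[\epsilon_0,2\epsilon_0]$ on this set. The corresponding $u_W$ lie in $\cF_s$ by \eqref{JB}. So $\cN(\varepsilon,\cF_s,|\cdot|_\infty)\ge\epsilon_0/(2\varepsilon)$, and letting $\varepsilon\to0$ in H\ref{H5} gives $V_1\ge1$.

\medskip
Since $\epsilon_0^2\le\rb^{2\kappa}$, the two cases prove \eqref{bvm}. The Gaussian law in \eqref{bvm} is the translate of $\Pi_\star^{(\theta)}$ by $\theta_\lambda-\theta_\star$, whose norm is at most $\|\theta_\star\|_2/(C_2\lambda)$. The triangle inequality gives the second bound in \eqref{bvm2}. The first holds because $\mathsf W_2$ dominates the distance between means. \qed

\end{document}
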